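# A Short Convergence Proof for Adaptive Advantage Learning via Summable Value Errors

Claude

*Autonomous unpublished manuscript*

***Abstract*—Adaptive advantage learning (AL) subtracts a variable fraction of the current action gap from the Bellman target. The main theorem of Zhang et al. on Occam's Razor-based AL (ORAL) asserts that the gaps converge under a derivative bound on this fraction. We give a short argument that uses only the Bellman equation and elementary analysis. One telescoping sum shows that the errors of the state values are summable, so each gap follows a scalar recursion with summable noise. The printed theorem needs one correction: it fails when the scalar map has slope exactly −1 on an interval. We prove it in every other case and show that this exception is unavoidable. The same recursion yields the optimality theorem of Bellemare et al., on which the original proof relies. It also yields the convergence theorem for clipped ORAL, whose endpoint likewise needs a correction.**

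***Index Terms*—Action gap, advantage learning (AL), nonexpansive map, reinforcement learning (RL), telescoping sum.**

## I. Introduction

Value-based reinforcement learning (RL) chooses actions by comparing estimated Q-values, and small errors can reverse a close comparison. Advantage learning (AL) [1] guards against this by lowering the values of nongreedy actions. Zhang et al. [2], [3] let the strength of the correction depend on the current gap, and call the resulting operators ORAL.

Their most general convergence result [3, Theorem 3], which we take as the main theorem, concerns differentiable weights. A companion result [3, Theorem 2] concerns clipped weights. Both proofs import the convergence $V_k\to V^*$ from [1] and then proceed as though $V_k=V^*$ from some step onward. In this article we prove the convergence of the values and of the gaps together. There are three contributions.

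First, we show in a few lines that $\sum_k|V^*-V_k|<\infty$ for arbitrary weights in $[0,1]$.

Second, we derive both convergence theorems from one scalar recursion. No result of [1], [2], or [3] is assumed.

Finally, we settle the boundary cases. Read literally, both theorems are false on the boundary of their hypotheses, so they cannot be proved verbatim. We prove the main theorem for exactly those weight functions for which it is true. We prove the clipping theorem away from its endpoint, and at the endpoint for exactly those scaling and discount factors for which it is true.

*Difference From the Earlier Proof:* The only earlier route known to us is that of [3] combined with [1]. Ours is simpler in three respects.

1) The proof in [1] separately establishes boundedness, existence of $\lim V_k$, and identification of the limit. One summation replaces all three steps.
2) The $n$-step expansions and the operator comparison by induction in [3] are not needed, nor is the limit formula of [4].
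3) We never assume that a limit is reached in finitely many steps.

Section II reviews earlier work and Section III fixes the notation. Section IV presents the reduction, Section V states the theorems, and Section VI gives the counterexamples. Section VII concludes, and the Appendices contain the proofs.

## II. Related Work

One line of work studies the state values. Bellemare et al. [1] proved that every operator lying between the Bellman and AL operators preserves optimality. For a constant weight, Kozuno et al. [4] found the limiting Q-function and a finite-time performance bound. Lu et al. [5] considered random weights, and Iwaki [6] adapted the argument of [1] to regularized operators.

A second line studies the gaps under adaptive weights. Clipping was introduced in [2] and smooth weights in [3], which is the closest work to ours. The noiseless form of our scalar recursion is [3, eq. (43)]. Both papers also evaluate the update at an optimal action in order to bound the performance loss.

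Our tools have precedents elsewhere. Telescoping along an optimal policy is familiar from the analysis of natural policy gradient [7]. Shifting the iterates to handle an arbitrary initialization is used in [8]. The convergence of the distance to a fixed point under summable noise is the standard quasi-Fejér argument [9]. The role of two-cycles in scalar iteration goes back at least to Coppel [10]. We have not found in the literature the summability bound for variable weights (Lemma 1) or the two corrections.

## III. Background

### A. Definition

Consider a Markov decision process (MDP) with state space $\mathcal S$, finite action set $\mathcal A$, transition kernel $P$, bounded reward $r$, and discount $\gamma\in[0,1)$. If $\mathcal S$ is infinite, all functions on it are taken to be bounded and measurable. Products, inequalities, and limits are pointwise.

*1) Bellman Optimality Operator:* With $V(s)=\max_aQ(s,a)$, let

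$$\mathcal TQ=r+\gamma PV. \tag{1}$$

This operator is monotone, and $\mathcal T(Q-c)=\mathcal TQ-\gamma c$ for constants $c$. Its fixed point is $Q^*$. We fix a policy $\pi^*$ with $Q^*(s,\pi^*(s))=V^*(s)$ and write $P_*$ for its transition kernel.

*2) Adaptive AL:* Fix $\alpha\in[0,1)$. From any $Q_0$, we study

$$Q_{k+1}=\mathcal TQ_k-\lambda_k\,(V_k-Q_k), \tag{2}$$

where $\lambda_k(s,a)\in[0,\alpha]$ unless stated otherwise. Write

$$e_k=V^*-V_k,\qquad G_k=V^*-Q_k,\qquad G^*=V^*-Q^*,\qquad G_{\rm AL}=\frac{G^*}{1-\alpha}. \tag{3}$$

The general operator of [3] has $\lambda_k=\alpha f(G_k)$, where $f:\mathbb R\to[0,1]$ is differentiable.

The two ORAL operators use a constant $Q_l$ and a threshold $\beta\in(0,1)$. With $D=V^*-Q_l$, put

$$c_k=\frac{Q_k-Q_l}{V_k-Q_l}=\frac{D-G_k}{D-e_k}. \tag{4}$$

ORAL-clip has $\lambda_k=\alpha\,\mathbb I[c_k\ge\beta]$. ORAL-Sigmoid has $\lambda_k=\alpha\,\mathbb S(c_k)$, where $\mathbb S(c)=1/(1+e^{-(c-\beta)/\eta})$ and $\eta>0$. If the denominator in (4) vanishes, any weight in $[0,\alpha]$ may be used.

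For these two operators we assume $D\neq0$. This is implicit in [3], whose statement involves the ratios

$$c^*=\frac{Q^*-Q_l}{V^*-Q_l}=1-\frac{G^*}{D},\qquad c_{\rm AL}=\frac{Q^*-\alpha V^*-(1-\alpha)Q_l}{(1-\alpha)(V^*-Q_l)}=1-\frac{G_{\rm AL}}{D}. \tag{5}$$

### B. Properties

An operator is *optimality preserving* if its iterates always satisfy $V_k\to V^*$, and $\limsup Q_k<V^*$ wherever $Q^*<V^*$. It is *gap increasing* if they always satisfy $\liminf(V_k-Q_k)\ge G^*$.

The two convergence assertions of [3] are as follows.

*Clipped weights [3, Theorem 2]:* Suppose that $Q_l\le-\max_{s,a}G_{\rm AL}$. Then $G_k\to G^*$ if $\beta>\max_{s,a}c^*$, and $G_k\to G_{\rm AL}$ if $\beta\le\min_{s,a}c_{\rm AL}$.

*Differentiable weights [3, Theorem 3]:* If $\lambda_k=\alpha f(G_k)$ and $|(xf(x))'|\le1/\alpha$, then $G_k$ converges.

In [3] the derivative bound is written at $x=G_k$, but the proof applies it to difference quotients between arbitrary gaps. We require it only on an interval containing the late iterates. Section VI-A shows that imposing it at the iterates alone is insufficient, even with strict inequality.

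## IV. Methods

### A. Motivation

If $V_k$ were equal to $V^*$, then (2) would split into independent scalar iterations. This equality need never occur: with one state and one action, $e_k=\gamma^ke_0$.

Knowing only that $e_k\to0$ does not close the argument either. The derivative bound allows the scalar map to be the identity on an interval. Perturbations that merely tend to zero can move a point back and forth across that interval forever. What we need is summability (see Appendix A for the proof).

**Lemma 1:** Let $\gamma<\rho\le1$, and let (2) hold with arbitrary weights $0\le\lambda_k\le\rho$. With $M=\|Q_0-Q^*\|_\infty$, every state $s$ satisfies

$$\sum_{k\ge0}\rho^{-k}|e_k(s)|\le\frac{3M}{1-\gamma/\rho}. \tag{6}$$

The main theorem uses only $\rho=1$. Smaller values of $\rho$ give a geometric rate for $V_k$, which we use once, at the clipping endpoint.

### B. Reduction to a Scalar Recursion

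We have $Q^*-\mathcal TQ_k=\gamma Pe_k$ and $V_k-Q_k=G_k-e_k$. Subtracting (2) from $V^*$ therefore gives

$$G_{k+1}=G^*+\lambda_kG_k+\varepsilon_k,\qquad \varepsilon_k=\gamma Pe_k-\lambda_ke_k. \tag{7}$$

The bound (6) is uniform in $s$, and $P$ averages over states. Hence, for $\rho$ as in Lemma 1,

$$\sum_{k\ge0}\rho^{-k}|\varepsilon_k(s,a)|<\infty. \tag{8}$$

From now on we may fix a pair $(s,a)$ and treat all these quantities as real numbers.

## V. Theoretical Analysis

Theorems 1–3 are numbered to match their counterparts in [3].

### A. Optimality Preserving and Gap Increasing

The first consequence of (7) locates the limiting gaps (see Appendix B for the proof).

**Lemma 2:** For any weights in $[0,\alpha]$,

$$G^*\le\liminf_kG_k\le\limsup_kG_k\le G_{\rm AL}.$$

If $\lambda_k=0$ for all large $k$, then $G_k\to G^*$. If $\lambda_k=\alpha$ for all large $k$, then $G_k\to G_{\rm AL}$.

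In particular, $G_k\to0$ at every optimal action. We also recover the following result.

**Theorem 1 (Bellemare et al. [1]):** If $\mathcal TQ-\alpha(V-Q)\le\mathcal T'Q\le\mathcal TQ$ for all $Q$, then $\mathcal T'$ is optimality preserving and gap increasing.

Indeed, the iterates of $\mathcal T'$ have the form (2). Lemma 1 gives $V_k\to V^*$, and Lemma 2 gives $\limsup Q_k\le Q^*$. These two facts imply both properties.

### B. Convergence Analysis

For clipping, each state–action pair can be treated separately (see Appendix C for the proof).

**Theorem 2:** For ORAL-clip, the following statements hold at each pair $(s,a)$.

1) If $\beta>c^*$, then $G_k\to G^*$.
2) If $\beta<c_{\rm AL}$, then $G_k\to G_{\rm AL}$.
3) If $\beta=c_{\rm AL}$, and either $\gamma<\alpha$ or $\alpha=0$, then $G_k\to G_{\rm AL}$.

Taking extrema over pairs gives [3, Theorem 2] without its upper bound on $Q_l$, except at the endpoint when $0<\alpha\le\gamma$. Section VI-B refutes the endpoint assertion for every such $\alpha$ and $\gamma$.

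The first range of $\beta$ in [3] is empty as printed, because $c^*=1$ at optimal actions. By part 1) and Lemma 2, its conclusion holds with the maximum taken over suboptimal pairs only.

We now state the main theorem (see Appendix D for the proof).

**Theorem 3:** Let $f:\mathbb R\to[0,1]$ be differentiable, let $\lambda_k=\alpha f(G_k)$, and put $h(x)=\alpha xf(x)$. Call $f$ *degenerate* if $h'\equiv-1$ on some interval $[l,L]$ with $0<l<L$.

1) Suppose that $f$ is not degenerate and that $|h'|\le1$ on an interval containing $G_k(s,a)$ for all large $k$. Then $G_k(s,a)$ converges.
2) If $f$ is degenerate, there are a one-state MDP and a $Q_0$ for which this derivative bound holds at every pair, but $G_k$ does not converge.

Equality in the derivative bound is thus allowed. For example, $f$ is nondegenerate whenever $-1<h'\le1$ on $(0,\infty)$. Every real-analytic $f$ is also nondegenerate, since $h'\equiv-1$ on an interval would force $h'(0)=-1$, whereas $h'(0)=\alpha f(0)\ge0$.

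**Corollary 1:** For ORAL-Sigmoid, fix $(s,a)$ and put $f(x)=\mathbb S(1-x/D)$. Then $G_k$ converges if

$$\alpha\left|f(x)-\frac{xf(x)(1-f(x))}{\eta D}\right|\le1 \tag{9}$$

on an interval containing $G_k$ for all large $k$.

*Remark 1:* The corresponding formula in [3, Remark 1] has $1$ as its first term. The product rule gives $f(x)$.

## VI. Counterexamples

### A. Differentiable Weights

Degenerate functions can satisfy the derivative bound on the whole real line. Take $\alpha=1/2$. Let $m$ be the continuous function that equals $1$ on $(-\infty,4]$, $-2$ on $[5,6]$, and $0$ on $[7,\infty)$, and is linear on the two remaining intervals. Put

$$H(x)=\int_0^xm(t)\,dt,\qquad f(x)=H(x)/x,\qquad f(0)=1.$$

Then $f=1$ on $(-\infty,4]$, and $1/2\le H(x)\le x$ for $x\ge4$. So $f$ is a continuously differentiable map into $[0,1]$, and $|(xf)'|=|m|\le1/\alpha$ everywhere.

Take one state and two actions with rewards $0$ and $-17/4$. Since $H(5)=7/2$ and $H(6)=3/2$, the iterates from $Q_0=(0,-5)$ are

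$$(0,-5),\ (0,-6),\ (0,-5),\ (0,-6),\ \dots$$

This contradicts [3, Theorem 3] under either reading of its hypothesis.

A strict bound at the iterates alone does not suffice either. Keep $\alpha=1/2$, and use rewards $0$ and $-1$ with $Q_0=(0,-1)$. Choose a smooth $f$ equal to $1$ on $(-\infty,1.1]$ and to $0$ on $[1.4,\infty)$. The second gap alternates between $1$ and $3/2$, although $|h'|\le1/2$ at every iterate.

### B. Clipping Endpoint

Let $0<\alpha\le\gamma$ and $t=1/(1-\alpha)>1$. Take two states $s,z$ and two actions $a,b$. At $s$, action $a$ stays at $s$ with reward $0$, and action $b$ moves to $z$ with reward $-1$. At $z$, both actions stay at $z$ with reward $0$. Then $V^*=0$, and the only suboptimal pair is $(s,b)$, where $G_{\rm AL}=t$.

Choose $Q_l=-2t$ and $\beta=1/2=\min c_{\rm AL}$, so that the hypotheses of [3, Theorem 2] hold. Let $Q_0(s,a)=0$, and let all other entries be $-1$. By induction, $V_k(s)=0$ and $V_k(z)=-\gamma^k$, and the gap at $(s,b)$ satisfies

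$$G_{k+1}=1+\gamma^{k+1}+\alpha G_k\,\mathbb I[G_k\le t].$$

Whenever $G_k\le t$, the quantity $\alpha^{-k}(t-G_k)$ decreases at the next step by $(\gamma/\alpha)^{k+1}\ge1$. Hence $G_k>t$ infinitely often. Each such step is followed by $G_{k+1}=1+\gamma^{k+1}$, so $G_k$ has no limit.

## VII. Conclusion

The convergence of adaptive AL follows from one estimate: along an optimal policy, the update telescopes and makes the value errors summable. The rest of the argument concerns a single real sequence. Under the derivative bound, that sequence can fail to converge only if its scalar map reflects an interval. These results concern exact iteration, and we make no claim about sampled updates or function approximation.

## Appendix A: Proof of Lemma 1

*Proof:* Put $\bar Q_k=Q_k-M\gamma^k$ and $\bar V_k=V_k-M\gamma^k$. These satisfy (2) with the same numbers $\lambda_k$. Since $\bar Q_0\le Q^*$ and $\bar Q_{k+1}\le\mathcal T\bar Q_k$, monotonicity gives $\bar Q_k\le Q^*$ for all $k$. Define

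$$u_k(s)=\rho^{-k}\big(V^*(s)-\bar V_k(s)\big),\qquad x_k(s)=\rho^{-k}\big(V^*(s)-\bar Q_k(s,\pi^*(s))\big).$$

Then $0\le u_k\le x_k$ and $x_0\le2M$. At the action $\pi^*(s)$, (2) reads

$$\rho\,x_{k+1}=\gamma P_*u_k+\lambda_k(x_k-u_k).$$

Since $\lambda_k\le\rho$, it follows that

$$u_k\le x_k-x_{k+1}+(\gamma/\rho)P_*u_k.$$

Summing over $k<n$ shows that $U=\sum_{k<n}u_k$ satisfies $0\le U\le2M+(\gamma/\rho)\|U\|_\infty$. Hence $\|U\|_\infty\le2M/(1-\gamma/\rho)$ for every $n$. Finally, $\rho^{-k}|e_k|\le u_k+M(\gamma/\rho)^k$, which gives (6). ∎

## Appendix B: Proof of Lemma 2

*Proof:* By Lemma 1, both $e_k$ and $Pe_k$ are summable at each point, so they tend to zero. Thus (7) gives $G_{k+1}=G^*+\lambda_k(G_k-e_k)+o(1)$, where $G_k-e_k=V_k-Q_k\ge0$. Using $0\le\lambda_k\le\alpha$ and $G^*=(1-\alpha)G_{\rm AL}$, we obtain

$$G_{k+1}\ge G^*+o(1),\qquad G_{k+1}-G_{\rm AL}\le\alpha(G_k-G_{\rm AL})+o(1).$$

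The first inequality gives the lower bound. Iterating the second gives the upper bound, because $\alpha<1$. The first is an equality when $\lambda_k=0$, and the second when $\lambda_k=\alpha$. This gives the two limits. ∎

## Appendix C: Proof of Theorem 2

*Proof:* By (4), (5), and Lemmas 1 and 2, the sequence $c_k$ is eventually bounded, and all its cluster points lie between $c_{\rm AL}$ and $c^*$. If $D>0$, then $c_{\rm AL}\le c^*$. If $D<0$, both numbers are at least $1$ and so exceed $\beta$. Therefore $\beta>c^*$ forces $\lambda_k=0$ eventually, and $\beta<c_{\rm AL}$ forces $\lambda_k=\alpha$ eventually. Lemma 2 proves parts 1) and 2). It also covers $\alpha=0$.

It remains to treat $\beta=c_{\rm AL}$ with $\gamma<\alpha$. Here $G_{\rm AL}=(1-\beta)D$, so $D>0$ and $G^*>0$. Put $w_k=\alpha^{-k}(G_{\rm AL}-G_k)$. For large $k$, (4) shows that

$$\lambda_k=0\iff w_k<-\beta\alpha^{-k}e_k. \tag{10}$$

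The threshold on the right tends to zero, by Lemma 1 with $\rho=\alpha$. By (7),

$$w_{k+1}=w_k+\alpha^{-k}G_k\,\mathbb I[\lambda_k=0]-\alpha^{-k-1}\varepsilon_k.$$

The last term is absolutely summable by (8), and $G_k\ge G^*/2$ eventually. If $\lambda_k=0$ infinitely often, then $w_k\to+\infty$, contradicting (10). So $\lambda_k=\alpha$ eventually, and Lemma 2 applies. ∎

## Appendix D: Proof of Theorem 3 and Corollary 1

*Proof of Theorem 3:* 1) Put $\varphi=G^*+h$. By (7) and (8),

$$G_{k+1}=\varphi(G_k)+\varepsilon_k,\qquad\sum_k|\varepsilon_k|<\infty. \tag{11}$$

Let $l=\liminf G_k$ and $L=\limsup G_k$, and suppose that $l<L$. Lemma 2 gives $0<G^*\le l<L<\infty$. By the mean value theorem and continuity, $\varphi$ is 1-Lipschitz on a closed interval containing the late iterates, and this interval contains $[l,L]$. We use two facts.

(a) The map $\varphi$ sends cluster points of $(G_k)$ to cluster points. This follows from (11) and continuity.

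(b) If $p\in[l,L]$ is fixed by $\varphi$, then all cluster points are equally far from $p$. Indeed, $|G_{k+1}-p|\le|G_k-p|+|\varepsilon_k|$ for large $k$. So $|G_k-p|+\sum_{j\ge k}|\varepsilon_j|$ is eventually nonincreasing, and $|G_k-p|$ converges.

By (a), $\varphi(l)\ge l$ and $\varphi(L)\le L$, so $\varphi$ has a fixed point in $[l,L]$. By (b), every such fixed point is the midpoint, and $l$ and $L$ are the only cluster points. Neither endpoint is fixed, so (a) gives $\varphi(l)=L$ and $\varphi(L)=l$. For $x\in[l,L]$, the Lipschitz bound now yields

$$L-(x-l)\le\varphi(x)\le l+(L-x).$$

The two sides are equal. Hence $h'\equiv-1$ on $[l,L]$, contrary to the assumption that $f$ is not degenerate.

2) Suppose that $h'\equiv-1$ on $[l,L]$, where $0<l<L$. Put $\delta=L-h(l)$, which is positive because $h(l)\le\alpha l$. Then $\delta+h(l)=L$ and $\delta+h(L)=l$. Take one state, two actions with rewards $0$ and $-\delta$, and $Q_0=(0,-l)$. The iterates alternate between $(0,-l)$ and $(0,-L)$. The bound $|h'|\le1$ holds on $[l,L]$. It also holds at the constant gap $0$ of the first action, since $h'(0)=\alpha f(0)$. ∎

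*Proof of Corollary 1:* The sequence $G_k$ is bounded, so (4) gives $c_k=1-G_k/D+O(|e_k|)$. Since $\mathbb S$ is Lipschitz, $\lambda_kG_k=h(G_k)+O(|e_k|)$, where $h(x)=\alpha xf(x)$. By Lemma 1, (11) therefore holds with a different summable sequence $\varepsilon_k$. Condition (9) says that $|h'|\le1$, and $f$ is real-analytic and hence nondegenerate. The proof of part 1) applies unchanged. ∎
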